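# The Minimax Strategy for Gaussian Density Estimation with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Takimoto and Warmuth solved the on-line game of estimating the mean of a unit variance Gaussian, and left open the corresponding game for linear regression. We extend their theorem to means that are linear in a covariate $z_t\in\mathbf R^d$. The instances lie in a ball of radius $X$ in $\mathbf R^n$. For $n>d$ we give exactly optimal strategies for both players for *every* sequence of $T$ covariates known in advance. For $n\ge2$ the hardest sequence has value $\frac12X^2d\,(\ln\frac{T}{4d}+O(\sqrt{d/T}))$. For $n=1$ we remove the gap of order $d\ln\ln T$ between the known bounds. For $n=1$ we also find the value up to $o(1)$ when the adversary picks bounded covariates on-line and the comparison class is bounded.

## 1 Introduction

A learner and an adversary play the following game for $T$ trials. In trial $t$ the learner, who knows a covariate $z_t\in\mathbf R^d$, announces a mean $\theta_t\in\mathbf R^n$. The adversary answers with an instance $x_t$ of 2-norm at most $X$. At the end the learner pays the *regret*

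$$\frac12\sum_{t=1}^T(\theta_t-x_t)^2-\inf_{W\in\mathbf R^{d\times n}}\frac12\sum_{t=1}^T(W'z_t-x_t)^2 .$$

The sequence of covariates is called the *design*. Unless we say otherwise, both players know it from the start.

The constant design $z_t=1$ is Gaussian density estimation. Takimoto and Warmuth [13] showed that its optimal learner predicts $c_t\sum_{q<t}x_q$, where $c_T=1/T$ and $c_{t-1}=c_t+c_t^2$, and that its value is

$$\frac{X^2}2\sum_{t=1}^Tc_t=\frac{X^2}2\bigl(\ln T-\ln\ln T+o(1)\bigr).\tag{1}$$

They asked for the minimax strategy for linear regression. Bartlett et al. [3] found a matrix version of the recurrence and proved it optimal for designs that satisfy a compatibility condition.

In this paper we solve the game for all designs when $n>d$. We add a damping parameter $\delta_t\ge0$ to each step of the matrix recurrence, and prove that the resulting matrices $P_t$ give the value

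$$\frac{X^2}2\min_{\delta\ge0}\sum_{t=1}^T\bigl(z_t'P_tz_t+\delta_t\bigr).\tag{2}$$

The optimal learner is linear in the past instances, does not depend on $X$, and is found by one semidefinite program. The optimal adversary is deterministic. For the constant design the minimum is at $\delta=0$, and (2) becomes (1). For other designs, omitting the damping can asymptotically double the regret.

We then look for the hardest design. For all $n\ge2$ and $T\ge d$, the supremum of the value over all designs is

$$\frac{X^2d}2\Bigl(\ln\frac T{4d}+\xi\Bigr),\qquad 0\le\xi\le\frac{16}3\sqrt{d/T}.\tag{3}$$

So the term $-\ln\ln T$ of (1) disappears in the worst case. It also disappears for $n=1$. For $n=1$ we further let the adversary choose the covariates during play, and find the value of that game up to $o(1)$.

Two questions remain open. We have no exact solution for $n\le d$, where (2) is an upper bound that can be strict. Also, for $n=1$ we show only that the constant corresponding to $\ln4$ in (3) lies between $1.38$ and $1.58$.

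## 2 On-line density estimation with a linear mean

A prime denotes transposition, and $x^2=x'x$. From now on we measure regret in units of $X^2/2$. That is, we take $X=1$ and use the loss $(\theta-x)^2$. A learner is a function from the information available in a trial to a mean.

We assume that the design $z^T=(z_1,\dots,z_T)$ spans $\mathbf R^d$, since otherwise we can pass to its span. Let

$$V=\sum_{t=1}^Tz_tz_t',\qquad S_t=\sum_{q=1}^tz_qx_q'\in\mathbf R^{d\times n}.$$

The best off-line parameter is $V^{-1}S_T$, so the regret is

$$\mathrm{Reg}=\sum_{t=1}^T(\theta_t^2-2\theta_t'x_t)+\operatorname{tr}(S_T'V^{-1}S_T).\tag{4}$$

The minimax regret of the design, and that of the hardest design, are

$$R(z^T)=\inf_{\theta_1}\sup_{\|x_1\|\le1}\cdots\inf_{\theta_T}\sup_{\|x_T\|\le1}\mathrm{Reg},\qquad R_T^*=\sup_{z^T}R(z^T).$$

## 3 Difference from earlier work on regression

The closest result is that of Bartlett et al. [3], for $n=1$. Their learner is the case $\delta=0$ of Definition 1 below. They prove it minimax when $\sum_{q<t}|z_q'P_tz_t|\le1$ for all $t$. This condition says that no sequence of instances can push the prediction out of the instance space. Malek and Bartlett [8] run the same recurrence forward under constraints on the adversary, and we use their forward form. Koolen et al. [7] treat other quadratic losses, without covariates.

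For the hardest design, the best earlier bounds that we know are those of Gaillard et al. [6]. They build on Vovk [14] and on Azoury and Warmuth [2]. For $n=1$ and $T\ge8$ they are

$$d\ln\frac Td-d\ln\ln T-3d\;\le\;R_T^*\;\le\;d\ln\Bigl(1+\frac Td\Bigr)+d .$$

Theorems 4 and 6 improve both sides when $T/d$ is large. The general bound in [3] has leading term $2d\ln T$, and [6] asks whether the factor 2 is due to that learner or to its analysis. Theorem 4 shows that it is due to the analysis.

For bounded covariates chosen on-line and a bounded comparison class, [2, 14] give the upper bound $d\ln T+O(1)$. Theorem 5 matches this from below and identifies the constant term. Its formula resembles Rissanen's formula for log loss [11], but the integrand is not the Fisher information. The comparison class has to be bounded, because otherwise the regret is linear in $T$ for $d\ge2$ [4].

We borrow several tools. Lemma 1 extends the regret identity of [13]. The $\delta_t$ are shifted Lagrange multipliers, and Riccati recurrences with one multiplier per stage are known in minimax control [9]. Adversaries that move orthogonally to the past appear in games with linear loss [1, 10]. The new step is Lemma 2, which links the two devices: the optimality conditions for the multipliers are exactly the conditions that the orthogonal adversary needs.

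## 4 Minimax regret for an arbitrary design

We begin with a family of learners.

**Definition 1** *For $\delta\in[0,\infty)^T$ let $P_T=V^{-1}$ and*

$$P_{t-1}=P_t+\frac{P_tz_tz_t'P_t}{1+\delta_t}\qquad(1\le t\le T).\tag{5}$$

*Put*

$$h_t=z_t'P_tz_t,\qquad k_t=\frac{P_tz_t}{1+\delta_t},\qquad\mu_t=S_{t-1}'k_t,\qquad F(\delta)=\sum_{t=1}^T(h_t+\delta_t).$$

We describe an arbitrary prediction by its offset $\Delta_t=\theta_t-\mu_t$.

**Lemma 1** *Let $\Phi_t=\operatorname{tr}(S_t'P_tS_t)$. For any play,*

$$\theta_t^2-2\theta_t'x_t+\Phi_t-\Phi_{t-1}=(h_t+\delta_t)x_t^2-\delta_t(x_t-\mu_t)^2+2\Delta_t'(\mu_t-x_t)+\Delta_t^2,\tag{6}$$

*and the regret is the sum of these expressions over $t$.*

**Proof.** Let $C=\operatorname{tr}(S_{t-1}'P_tS_{t-1})$. From $S_t=S_{t-1}+z_tx_t'$ and from (5),

$$\Phi_t=C+2(1+\delta_t)\mu_t'x_t+h_tx_t^2,\qquad\Phi_{t-1}=C+(1+\delta_t)\mu_t^2 .$$

Subtracting and substituting $\theta_t=\mu_t+\Delta_t$ gives (6). Since $\Phi_0=0$, the left sides add up to (4). □

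Setting $\Delta_t=0$ proves the upper bound.

**Theorem 1** *For every $n$ and every $\delta\ge0$, the learner $\theta_t=\mu_t$ has regret at most $\sum_t(h_t+\delta_t)x_t^2\le F(\delta)$.*

For the adversary we need a second recurrence, which runs forward. Let $A_t=I+z_tk_t'$, $G_0=0$, and

$$m_t=k_t'G_{t-1}k_t,\qquad G_t=A_tG_{t-1}A_t'+(1-m_t)z_tz_t'.\tag{7}$$

These quantities depend only on the design and on $\delta$.

**Lemma 2** *For every $\delta\ge0$ we have $\partial F/\partial\delta_t=1-m_t$.*

**Proof.** The function $F$ is smooth on $(-1,\infty)^T$. Let a dot denote the derivative in an arbitrary direction $\dot\delta$. Differentiating (5) and using $\dot h_t=z_t'\dot P_tz_t$, we get

$$\dot P_{t-1}=\dot P_t+\dot P_tz_tk_t'+k_tz_t'\dot P_t-\dot\delta_tk_tk_t'=A_t'\dot P_tA_t-(\dot h_t+\dot\delta_t)k_tk_t'.$$

Multiply by $G_{t-1}$, take the trace, and use (7):

$$\begin{aligned}\operatorname{tr}(G_{t-1}\dot P_{t-1})&=\operatorname{tr}(G_t\dot P_t)-(1-m_t)\dot h_t-m_t(\dot h_t+\dot\delta_t)\\&=\operatorname{tr}(G_t\dot P_t)-\dot h_t-m_t\dot\delta_t.\end{aligned}\tag{8}$$

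As $G_0=0$ and $\dot P_T=0$, summing over $t$ gives $\sum_t\dot h_t=-\sum_tm_t\dot\delta_t$. □

Call $\delta\ge0$ *balanced* if

$$m_t\le1\quad\text{and}\quad\delta_t(1-m_t)=0\qquad\text{for all }t.\tag{9}$$

Since $F(\delta)\ge\sum_t\delta_t$, the function $F$ attains its minimum on $[0,\infty)^T$. By Lemma 2 every minimizer is balanced.

Now let $n>d$ and let $\delta$ be balanced. The $d\times n$ matrix $S_{t-1}$ has a nonzero kernel, so there is a unit vector $e_t$ with $S_{t-1}e_t=0$. The adversary picks its sign so that $\Delta_t'e_t\le0$ and plays

$$x_t=\mu_t+\sqrt{1-m_t}\;e_t.\tag{10}$$

**Theorem 2** *Let $n>d$ and let $\delta$ be balanced. Against any learner the instances (10) are unit vectors, and*

$$\mathrm{Reg}\ge F(\delta)+\sum_{t=1}^T\Delta_t^2 .$$

**Proof.** We show by induction that $S_tS_t'=G_t$. This holds for $t=0$. If it holds for $t-1$, then $\mu_t^2=k_t'G_{t-1}k_t=m_t$. Also $\mu_t'e_t=k_t'S_{t-1}e_t=0$, and hence $x_t^2=1$. Moreover

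$$S_t=A_tS_{t-1}+\sqrt{1-m_t}\,z_te_t' .$$

The cross terms in $S_tS_t'$ vanish because $S_{t-1}e_t=0$. So (7) completes the induction.

Now consider the right side of (6). Its first term is $h_t+\delta_t$. Its second term is $-\delta_t(1-m_t)$, which is zero by (9). Its third term is nonnegative by the choice of sign. □

Together the two theorems solve the game.

**Corollary 1** *For every design in $\mathbf R^d$ and every $n>d$,*

$$R(z^T)=\min_{\delta\ge0}F(\delta).$$

*The minimizers are exactly the balanced vectors. For any of them, the learner $\theta_t=\mu_t$ and the adversary (10) are optimal.*

**Computing the learner.** Treat $D_t\ge0$, $k_t$ and the symmetric matrices $P_0,\dots,P_{T-1}$ as free variables, with $P_T=V^{-1}$. Minimize $\sum_tD_t$ subject to

$$(k_t's)^2-2y\,k_t's+(s+yz_t)'P_t(s+yz_t)\le s'P_{t-1}s+D_ty^2\qquad(s\in\mathbf R^d,\ y\in\mathbf R).$$

By a Schur complement, this is one linear matrix inequality of order $d+2$ for each $t$. By Lemma 1, every $\delta$ gives a feasible point with $D_t=h_t+\delta_t$. Conversely, take any feasible point and sum the constraint over the $n$ coordinates and over $t$. This shows that the learner $S_{t-1}'k_t$ has regret at most $\sum_tD_t$. So the program has value $\min F$, and for $n>d$ each solution is a minimax learner.

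**The constant design.** For $z_t=1$ and $\delta=0$ we have $P_t=c_t\le1/t$. Inductively (10) is legal, and $m_t=(c_t\sum_{q<t}x_q)^2<1$. So $\delta=0$ is balanced, and we recover (1) for $n\ge2$. The proof in [13] also covers $n=1$.

**Damping is needed.** The Sherman–Morrison formula turns (5) into

$$P_{t-1}^{-1}=P_t^{-1}-\frac{z_tz_t'}{1+\delta_t+h_t}.\tag{11}$$

Let $z_1=\dots=z_N=1$ and $z_{N+1}=N^{1/4}$. For $\delta=0$, (11) gives $1/P_N\le N+1$. Hence $P_t\ge c_{t+1}$, where the $c_t$ belong to horizon $N+1$. By (1), the undamped learner has regret $F(0)\ge(1-o(1))\ln N$ on every sequence of unit vectors. Changing only $\delta_{N+1}$ to 1 gives $1/P_t\ge t+\sqrt N/2$ for $t\le N$. Then $F(\delta)\le2+\ln(1+2\sqrt N)$, which is $\frac12\ln N+O(1)$.

**Some condition on $n$ is needed.** Take the design $(1,1,1,1,1,2)$ and $\delta=0$. For $t\le5$ we have $P_t\le1/(t+1)$, so $\|\mu_t\|<1$ and $m_t<1$. Also (7) gives $m_6=0.53\ldots$, so $\min F=F(0)$.

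Now let $n=1$. After five instances equal to 1 we have $\mu_6=10/9$, and predicting 1 instead improves strictly on the bound of Theorem 1. This gain propagates backward along the all-ones history. Indeed, the value of the remaining game is convex in $S_t$, so only $x_t=\pm1$ matter. A small negative $\Delta_t$ keeps part of the later gain when $x_t=1$, and creates a gain in (6) when $x_t=-1$. Thus $R(z^6)<\min F$.

## 5 Optimal play from an arbitrary position

The same argument solves the game after any history, whether or not the players have been optimal so far.

**Theorem 3** *Let $n>d$ and fix any play of the first $s$ trials. If both players continue optimally, the final regret is*

$$\sum_{t\le s}(\theta_t^2-2\theta_t'x_t)+\min_{\delta_{s+1},\dots,\delta_T\ge0}\Bigl(\operatorname{tr}(S_s'P_sS_s)+\sum_{t>s}(h_t+\delta_t)\Bigr).$$

*For a minimizing $\delta$, optimal continuations are $\theta_t=\mu_t$ and (10), with (7) started from $G_s=S_sS_s'$.*

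**Proof.** Summing (6) over $t>s$ gives the upper bound. Summing (8) over $t>s$ shows that the minimized expression has partial derivatives $1-m_t$. So a minimizer satisfies (9) for $t>s$, and the induction of Theorem 2 applies from trial $s$ on. □

## 6 The hardest design

From here on we use only $\delta=0$. Put $Q_t=P_t^{-1}$ and $u_t=z_t/\sqrt{1+h_t}$. By (5) we have $P_{t-1}z_t=(1+h_t)P_tz_t$. Together with (11) this gives

$$Q_t=Q_{t-1}+u_tu_t',\qquad h_t=u_t'Q_{t-1}^{-1}u_t,\qquad\det Q_t=(1+h_t)\det Q_{t-1}.\tag{12}$$

Conversely, take any $Q_0\succ0$ and any vectors $u_t$. Define $Q_t$ and $h_t$ by (12), and let $z_t=\sqrt{1+h_t}\,u_t$. Then $P_{t-1}u_t=(1+h_t)P_tu_t$. Therefore $z_t'P_tz_t=h_t$ and $P_{t-1}-P_t=P_tu_tu_t'P_{t-1}=P_tz_tz_t'P_t$, which is (5). In these variables the end condition $Q_T=V$ reads

$$Q_0=\sum_{t=1}^Th_tu_tu_t'.\tag{13}$$

**Theorem 4** *For all $T\ge d$ and $n\ge2$,*

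$$d\ln\frac T{4d}\;\le\;R_T^*\;\le\;d\ln\frac T{4d}+\frac{16}3\,d\sqrt{d/T}.$$

*The undamped learner achieves the upper bound on every design, also when $n=1$.*

**Proof.** *Upper bound.* An invertible linear map of the covariates does not change the $h_t$, so we may assume $Q_0=I$. Then $Q_t\succeq I$, and the trace of (13) is $\sum_th_tu_t^2=d$. From $h\le\ln(1+h)+h^2/2$ and (12),

$$F(0)\le\ln\det Q_T+d-\sum_th_t(u_t^2-h_t/2).$$

Let $\phi(q)=2q^{1/2}+\frac23q^{-1/2}$, with derivative $\psi(q)=q^{-1/2}(1-\frac1{3q})$. On $[1,\infty)$ the function $\phi$ is concave, and $\psi(q)^2\le\frac1q(1-\frac1{2q})$. Put $y_t=u_t'\psi(Q_{t-1})u_t$. The Cauchy–Schwarz inequality in an eigenbasis of $Q_{t-1}$ gives

$$h_t(u_t^2-h_t/2)=\bigl(u_t'Q_{t-1}^{-1}u_t\bigr)\bigl(u_t'(I-\tfrac12Q_{t-1}^{-1})u_t\bigr)\ge y_t^2 .$$

The function $\operatorname{tr}\phi(Q)$ is concave on $\{Q\succeq I\}$ and has gradient $\psi(Q)$. Hence $y_t\ge\operatorname{tr}\phi(Q_t)-\operatorname{tr}\phi(Q_{t-1})$. If $q_1,\dots,q_d$ are the eigenvalues of $Q_T$, it follows that $\sum_ty_t\ge2\sum_i\sqrt{q_i}-\frac83d$.

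Now use $y_t^2\ge2ry_t-r^2$ with $r=\sqrt{d/T}$:

$$F(0)\le\sum_{i=1}^d\bigl(\ln q_i-4r\sqrt{q_i}\bigr)+2d+\frac{16}3rd .$$

Each summand is at most $\ln\frac1{4r^2}-2$. The bound now follows from Theorem 1.

*Lower bound.* For $T<4d$ the bound is negative and the adversary can play zeros. So let $N=\lfloor T/d\rfloor\ge4$. Form $d$ blocks of $N$ trials, and in block $i$ use multiples of the $i$th unit vector as covariates. In the remaining trials use $z_t=0$ and $x_t=0$. The regret is at least the sum of the regrets in the blocks. So it suffices to find a one-dimensional design of length $N$ with value at least $\ln\frac{N+1}4$.

For $a>0$ let $Q_t=(a+t)(a+t+1)$. Then $u_t^2=2(a+t)$ and $h_t=2/(a+t-1)$, and (13) becomes

$$a(a+1)=4N+\sum_{t=1}^N\frac4{a+t-1}.$$

The left side is the smaller one as $a\to0$. At $a=2\sqrt N$ it equals $4N+4N/a$, which is at least the right side. So there is a solution $a\le2\sqrt N\le N$. For the resulting design,

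$$F(0)\ge2\ln(1+N/a)\ge2\ln(1+\sqrt N/2)\ge\ln\frac{N+1}4 .$$

By Theorem 2 it remains to check that $\delta=0$ is balanced. Suppose $m_q\in[0,1]$ for all $q<t$. Since $P_qA_q=P_{q-1}$, (7) and (5) give

$$0\le P_q^2G_q\le P_{q-1}^2G_{q-1}+P_{q-1}-P_q\qquad(q<t).$$

Hence $0\le P_{t-1}^2G_{t-1}\le P_0\le1/(4N)$, and

$$0\le m_t=\frac{u_t^2}{1+h_t}P_{t-1}^2G_{t-1}\le\frac{2(a+N)}{4N}\le1 .\qquad\square$$

The covariates of this design grow roughly like $\sqrt t$.

## 7 Scalar instances and covariates chosen on-line

In this section $n=1$. We first consider the game in which the adversary chooses $z_t\in\mathcal Z$ at the start of trial $t$, and the off-line parameter $w$ ranges over a convex body $\mathcal W\subset\mathbf R^d$. Let $R_T(\mathcal Z,\mathcal W)$ be its value.

We assume that $\mathcal Z$ is compact, spans $\mathbf R^d$, and is closed under multiplication by scalars in $[0,1]$. The ball of any norm is an example. Let $Z=\max_{z\in\mathcal Z}\|z\|$. The sets $\mathcal Z$ and $\mathcal W$ stay fixed as $T\to\infty$.

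For a probability measure $\nu$ on $\mathcal Z$ and for $\eta\ge0$, let

$$M_\nu(w,p)=\int_{\{z:\,(w'z)^2\le p\}}zz'\,d\nu(z),\qquad g_\eta(w)=\sup_\nu\int_0^1\ln\det\bigl(\eta I+M_\nu(w,p)\bigr)\,dp .$$

We write $g=g_0$. An invertible linear change of the covariates, with the dual change of $w$, preserves both the game and $\int_{\mathcal W}e^{g(w)/2}dw$. So we assume that $\mathcal Z$ contains the unit vectors $b_1,\dots,b_d$.

The upper bound combines learners of the following kind. Fix $\lambda\ge1$ and $v\in\mathbf R^d$, and start from $Q_0=\lambda I$ and $S_0=\lambda v$. On seeing $z_t$, solve $h_t(1+h_t)=z_t'P_{t-1}z_t$ for $h_t\ge0$, put $u_t=z_t/\sqrt{1+h_t}$, and update $Q_t$ by (12). Predict $\mu_t=z_t'P_tS_{t-1}$, and then put $S_t=S_{t-1}+z_tx_t$ and $w_t=P_tS_t$.

The $h_t$ and $u_t$ do not depend on $v$. Taking traces in (5) and using (12), we get

$$\sum_t\|P_tz_t\|^2\le\frac d\lambda,\qquad\sum_th_t^2\le\frac{Z^2d}\lambda,\qquad\sum_th_t=O(\ln T).\tag{14}$$

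**Lemma 3** *For every $w\in\mathbf R^d$,*

$$\sum_t(\mu_t-x_t)^2-\sum_t(w'z_t-x_t)^2=\sum_th_t\bigl(x_t^2-(w'u_t)^2\bigr)+\lambda(w-v)^2-(w-w_T)'Q_T(w-w_T).$$

**Proof.** Identity (6) does not depend on the values of $S_0$ and $P_T$. So

$$\sum_t(\mu_t^2-2\mu_tx_t)=\sum_th_tx_t^2+\lambda v^2-S_T'P_TS_T .$$

Substitute $S_T'P_TS_T=2w'S_T-w'Q_Tw+(w-w_T)'Q_T(w-w_T)$. Then use $S_T=\lambda v+\sum_tz_tx_t$ and $w'Q_Tw=\lambda w^2+\sum_t\bigl((w'z_t)^2-h_t(w'u_t)^2\bigr)$. □

The next two lemmas are proved in the appendix.

**Lemma 4** *The function $g$ is finite and continuous, and $g_\eta\to g$ uniformly on bounded sets as $\eta\to0$.*

**Lemma 5** *Let $U$ be a convex body in the interior of $\mathcal W$, let $f$ be continuous on $U$, let $\epsilon>0$, and let $N=\lceil\sqrt T\rceil$. Suppose that for each large $T$ and each $v\in U$ there is a sequence of at most $T-dN$ covariates in $\mathcal Z$ along which $|v'z_t|$ is nondecreasing and at most $1-\epsilon$. Suppose also that, uniformly in $v$,*

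$$\int_0^1\ln\det\Bigl(I+\sum_{t:\,(v'z_t)^2\le p}z_tz_t'\Bigr)dp\ge d\ln T+f(v)-o(1).\tag{15}$$

*Then the adversary can force regret at least*

$$d\ln\frac T{2\pi}+2\ln\int_Ue^{f(v)/2}dv-o(1).$$

*If the sequence does not depend on $v$, the adversary can do so with a design announced in advance.*

**Theorem 5** *As $T\to\infty$,*

$$R_T(\mathcal Z,\mathcal W)=d\ln\frac T{2\pi}+2\ln\int_{\mathcal W}e^{g(w)/2}dw+o(1).$$

**Proof.** *Upper bound.* We use Vovk's Aggregating Algorithm for the square loss with instances in $[-1,1]$ [14]. Given a prior density $\gamma$ over learners with total losses $L(v)$, its total loss is at most $-2\ln\int e^{-L(v)/2}\gamma(v)\,dv$.

Let $J=\int_{\mathcal W}e^{g/2}$ and fix $\epsilon>0$. Take $\gamma$ proportional to $e^{g/2}$ on a sufficiently small neighborhood of $\mathcal W$. By continuity of $g$, a sufficiently large fixed $\lambda\ge Z^2d/\epsilon$ satisfies

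$$\int e^{-\lambda(w-v)^2/2}\gamma(v)\,dv\ge e^{-\epsilon}(2\pi/\lambda)^{d/2}e^{g(w)/2}/J\qquad\text{for all }w\in\mathcal W .$$

Aggregate the learners of Lemma 3, and put $p_t=(w'u_t)^2$. The regret against $w$ is then at most

$$\sum_th_t(1-p_t)+d\ln\frac\lambda{2\pi}-g(w)+2\ln J+2\epsilon .$$

Let $B$ be any set of trials. Omitting from $Q_{t-1}$ the terms $u_qu_q'$ with $q\notin B$ can only increase $u_t'Q_{t-1}^{-1}u_t$. Therefore

$$\sum_{t\in B}\ln(1+h_t)\le\ln\det\Bigl(I+\frac1\lambda\sum_{t\in B}u_tu_t'\Bigr).$$

By (14), replacing $\ln(1+h_t)$ by $h_t$ adds at most $\epsilon$ in total. The $u_t$ lie in $\mathcal Z$, so their empirical distribution is an admissible $\nu$. Thus

$$\sum_th_t(1-p_t)\le\int_0^1\sum_{t:\,p_t\le p}h_t\,dp\le d\ln\frac T\lambda+g_{\lambda/T}(w)+\epsilon .$$

By Lemma 4 the regret is at most $d\ln\frac T{2\pi}+2\ln J+3\epsilon+o(1)$.

*Lower bound.* Fix $\epsilon\in(0,1)$ and a convex body $U$ in the interior of $\mathcal W$. For $v\in U$ choose a measure $\nu$ that attains $g(v)$ to within $\epsilon$. Cut $\{z\in\mathcal Z:(v'z)^2\le1\}$ into $N$ slices, according to which of the intervals $[0,\frac1N],(\frac1N,\frac2N],\dots$ contains $(v'z)^2$. By Carathéodory's theorem, we can replace $\nu$ on each slice by at most $d^2+1$ atoms in that slice, keeping its mass and its integral of $zz'$.

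For each atom $z$ of mass $\alpha$, take $\lceil\alpha(1-\epsilon)T\rceil$ copies of $(1-\epsilon)z$. Sort all these covariates by $|v'z_t|$. For large $T$ their number is at most $(1-\epsilon)T+(d^2+1)N\le T-dN$. For $1/N\le p\le1$,

$$\sum_{t:\,(v'z_t)^2\le p}z_tz_t'\succeq(1-\epsilon)^3\,T\,M_\nu(v,p-1/N).$$

For $p<1/N$ the integrand of (15) is nonnegative, and the shift by $1/N$ loses only $O(\ln T/N)$. So (15) holds with $f=g-\epsilon+3d\ln(1-\epsilon)$. Apply Lemma 5, and then let $\epsilon\to0$ and let $U$ increase to $\mathcal W$. □

Finally we return to designs known in advance, with unrestricted off-line parameter.

**Theorem 6** *Let $n=1$. There is an absolute constant $C$ such that for all $d$ and all $T\ge Cd$,*

$$d\ln\frac Td-1.58\,d\;\le\;R_T^*\;\le\;d\ln\frac Td-1.38\,d .$$

**Proof.** The upper bound follows from Theorem 4, since $\ln4>1.38$. By the block argument of that theorem, the lower bound follows once we show $\liminf_T(R_T^*-\ln T)>-1.58$ for $d=1$.

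Apply Lemma 5 with $\mathcal Z=\mathcal W=[-1,1]$ and $U=[-1+\epsilon,1-\epsilon]$. For every $v$ use the same $T_1=T-N$ covariates, given by $z_t^2=\min\{1,7t/(3T_1)\}$. The determinant in (15) is at least $\frac3{14}T_1(p/v^2)^2$ for $p<v^2$, and at least $\frac{11}{14}T_1$ for $p\ge v^2$. Integrating over $p$, we obtain (15) with

$$f(v)=\ln\tfrac{11}{14}-\kappa v^2,\qquad\kappa=2+\ln\tfrac{11}3 .$$

Letting $\epsilon\to0$ gives

$$\liminf_T\,(R_T^*-\ln T)\ge\ln\frac{11}{28\pi}+2\ln\int_{-1}^1e^{-\kappa v^2/2}dv=-1.5785\ldots\qquad\square$$

## References

[1] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

[2] K. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

[3] P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, and M. K. Warmuth. Minimax fixed-design linear regression. In *COLT*, pages 226–239, 2015.

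[4] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume I, chapter VII. Wiley, third edition, 1968.

[6] P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbf R^d$ for the sequential linear regression problem with the square loss. In *ALT*, 2019.

[7] W. M. Koolen, A. Malek, and P. L. Bartlett. Efficient minimax strategies for square loss games. In *NIPS*, 2014.

[8] A. Malek and P. L. Bartlett. Horizon-independent minimax linear regression. In *NeurIPS*, pages 5259–5268, 2018.

[9] D. Mannini and J. B. Rawlings. Disturbance attenuation regulator II: Stage bound finite horizon solution. arXiv:2601.10869, 2026.

[10] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *COLT*, 2014.

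[11] J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42(1):40–47, 1996.

[12] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186, 1987.

[13] E. Takimoto and M. K. Warmuth. The minimax strategy for Gaussian density estimation. In *COLT*, pages 100–106, 2000.

[14] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

## A Proof of Lemma 4

Let $0<\eta<1$. The integrand defining $g_\eta$ is bounded in absolute value by a constant $C_\eta$. If $|(w'z)^2-(v'z)^2|\le\epsilon$ on $\mathcal Z$, then $M_\nu(v,p+\epsilon)\succeq M_\nu(w,p)$, and so $g_\eta(v)\ge g_\eta(w)-2C_\eta\epsilon$. Thus $g_\eta$ is continuous.

Let $\nu_0$ be the law of $\sqrt s\,b_i$, with $s\in[0,1]$ and $i\in\{1,\dots,d\}$ uniform and independent. For $B\ge1$ and $\|w\|\le B$ we have $M_{\nu_0}(w,p)\succeq cp^2I$, where $c=1/(2dB^4)$. For any $\nu$, the mixture $\tilde\nu=(1-\sqrt\eta)\nu+\sqrt\eta\,\nu_0$ therefore satisfies

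$$M_{\tilde\nu}(w,p)\succeq\min\{1-\sqrt\eta,\;cp^2/\sqrt\eta\}\,\bigl(\eta I+M_\nu(w,p)\bigr).$$

Consequently

$$g_\eta(w)\ge g(w)\ge g_\eta(w)+d\int_0^1\ln\min\{1-\sqrt\eta,\;cp^2/\sqrt\eta\}\,dp .$$

The last integral is finite and tends to zero with $\eta$, by monotone convergence. So $g$ is finite and is a locally uniform limit of continuous functions. □

## B Proof of Lemma 5

Fix a learner. We may assume $|\theta_t|\le1$, because clipping never increases the loss. Let $\lambda=T^{1/8}$ and $\rho=\lambda^{-1/4}$. The adversary plays in two phases and fills any remaining trials with $z_t=0$ and $x_t=0$. All error terms are uniform in the learner and in $v\in U$.

**First phase.** For each $i$, the adversary uses the covariate $\sqrt{\lambda/N}\,b_i$ in $N$ trials, with instances $\pm1$. Let $\sigma_i$ be the sum of these instances, and put $v=\sigma/\sqrt{\lambda N}$. In this phase a parameter $w$ has loss

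$$dN-\lambda v^2+\lambda(w-v)^2.\tag{16}$$

Let $L_1$ be the loss of the learner. We select the signs by an averaging argument in the manner of Shtarkov [12]. For uniformly random signs, $\cosh\theta\le e^{\theta^2/2}$ gives

$$\mathbf E\,e^{-(L_1-dN)/2}=\mathbf E\prod_te^{\theta_tx_t-\theta_t^2/2}\le1 .$$

Let $\Psi(v)=\lambda v^2+f(v)$ on $U$, and $\Psi=-\infty$ elsewhere. By the last inequality, some sign sequence satisfies $L_1-dN+\Psi(v)\ge2\ln\mathbf E\,e^{\Psi/2}$.

The vector $v$ ranges over a lattice of spacing $2/\sqrt{\lambda N}$. On $U$ we have $\sigma_i=O(N^{5/8})=o(N^{2/3})$. In this range the de Moivre–Laplace theorem [5] says that each possible value of $\sigma_i$ has probability $(1+o(1))\sqrt{2/(\pi N)}\,e^{-\sigma_i^2/(2N)}$, uniformly. So a lattice point $v\in U$ has probability $(1+o(1))(\lambda/2\pi)^{d/2}e^{-\lambda v^2/2}$ times the volume of a lattice cell.

Thus $\mathbf E\,e^{\Psi/2}$ is $(1+o(1))(\lambda/2\pi)^{d/2}$ times a Riemann sum for $\int_Ue^{f/2}$. The adversary can therefore end the phase with $v\in U$ and

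$$L_1-dN+\lambda v^2+f(v)\ge d\ln\frac\lambda{2\pi}+2\ln\int_Ue^{f/2}-o(1).\tag{17}$$

**Second phase.** The adversary uses the sequence of covariates given for this $v$, and we renumber its trials from 1. Let $\mu_t$ and $w_t$ belong to the learner of Lemma 3 with parameters $\lambda$ and $v$. By (5),

$$w_0=v,\qquad w_t=w_{t-1}+P_tz_t(x_t-\mu_t),\qquad\mu_t=\frac{w_{t-1}'z_t}{1+h_t}.$$

Let $\bar\mu_t$ be $\mu_t$ clipped to $[-1,1]$, and draw $x_t=\pm1$ with conditional mean $\bar\mu_t$. Then $Y_t=\sum_{q\le t}P_qz_q(x_q-\bar\mu_q)$ is a martingale. Let $\mathcal E$ be the event that $\|Y_t\|\le\rho$ for all $t$. Azuma's inequality in each coordinate, together with (14), gives

$$\Pr(\mathcal E^c)\le2dT\exp\bigl(-\lambda\rho^2/(8d^2)\bigr)=o(1/T).$$

For large $T$ we have $Z\rho\le\epsilon$. On $\mathcal E$, induction then shows that $|\mu_t|\le1$ and $w_t=v+Y_t$ throughout, so no clipping occurs.

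The sum $\sum_t\bigl((\theta_t-x_t)^2-(\bar\mu_t-x_t)^2\bigr)$ has nonnegative expectation and is at most $4T$. So it is at least $-o(1)$ for some outcome in $\mathcal E$. The adversary plays that outcome.

Let $w$ be the last of the vectors $w_t$. It is within $\rho$ of $v$, so $w\in\mathcal W$ for large $T$. For this $w$ the last term in Lemma 3 vanishes, and the term $\lambda(w-v)^2$ cancels against (16). The regret over both phases is thus at least

$$L_1-dN+\lambda v^2+\sum_th_t\bigl(1-(w'u_t)^2\bigr)-o(1).\tag{18}$$

Put $p_t=(v'z_t)^2\le1$. We have $(w'u_t)^2\le p_t+O(\rho)$ and $\rho\sum_th_t=o(1)$. So the sum in (18) is at least

$$\sum_th_t(1-p_t)-o(1)=\int_0^1\sum_{t:\,p_t\le p}h_t\,dp-o(1).$$

The trials with $p_t\le p$ form an initial segment $\{1,\dots,s\}$. By (12) and $h_t\le Z^2/\lambda$,

$$\sum_{t\le s}h_t\ge\ln\det\frac{Q_s}\lambda\ge\ln\det\Bigl(I+\sum_{t\le s}z_tz_t'\Bigr)-d\ln\lambda-d\ln\Bigl(1+\frac{Z^2}\lambda\Bigr).$$

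By (15), the sum in (18) is therefore at least $d\ln(T/\lambda)+f(v)-o(1)$. Combining this with (17) proves the lemma. Only the covariates of the second phase can depend on the play, and they do so only through $v$. This gives the last assertion. □
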